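# Retraining and Dual Ascent with Decision-Dependent Constraints: Sharp Conditions without Rank or Feasibility Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization problems in which the decision shifts the distributions in both the objective and the constraints. Wang, Liu, Parisini, Zavlanos and Johansson gave sufficient conditions for repeated constrained minimization and repeated dual ascent to reach a unique equilibrium point, assuming that the constraint matrix has full row rank. We remove this assumption and impose no constraint qualification in its place. First, for each constraint matrix, we determine the exact sensitivity threshold for uniqueness and for convergence of repeated constrained minimization. Our main result is that repeated dual ascent converges linearly for every constraint matrix, under a condition that coincides with this threshold whenever the matrix has a nontrivial kernel. The result allows arbitrarily small step sizes and inner problems replaced by one gradient step. If no equilibrium point exists, the iterates still converge and detect this fact. Finally, we extend the dual analysis to nonlinear convex constraints.

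## I. Introduction

A deployed decision often changes the data on which it is later evaluated. A new parking price, for instance, changes how long drivers stay. This affects both the operator's revenue and the capacity that remains available. Performative prediction [2] models such feedback by a map from decisions to distributions.

Wang et al. [1] introduced this feedback into linear constraints $Gx\le\mathbb E[w]$. They proved that the equilibrium point is unique, and that repeated constrained minimization (RCM) converges to it, if $G$ has full row rank and

$$
\frac{\epsilon\beta_z}{\gamma}+\epsilon_g\sqrt{\frac{\beta_x}{\gamma\lambda_{\min}(GG^{\rm T})}}<1. \tag{1}
$$

The constants are recalled in Section II. For repeated dual ascent (RDA) they required a stronger condition. The rank assumption excludes two-sided bounds and every problem with more constraints than variables. They left three questions open: whether the rank assumption can be relaxed, whether (1) can be weakened when both sensitivities are positive, and whether RDA converges with only one minimization per iteration.

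In this paper we answer all three questions affirmatively. For each matrix $G$, we replace (1) by a condition that is necessary and sufficient for the guarantee on RCM. We then prove linear convergence of three versions of RDA for arbitrary $G$. Even for full row rank, our condition for RDA is weaker than (1). The multipliers may be nonunique or unbounded, and the constraints induced by a decision may be infeasible.

We know of no earlier guarantee for unregularized dual ascent with rank-deficient, decision-dependent constraints. The analyses in [2], [4] keep the feasible set fixed. The projected gradient method of [3] retains the rank assumption and needs a condition stronger than (1). The primal-dual methods of [5], [6] use strong concavity in the multiplier, which [6] obtains by a regularization that changes the solution. For fixed distributions, Luo and Tseng [9] proved linear convergence of dual ascent without a rank condition. In our setting the dual update need not be a gradient step, and its direction can fail to be monotone for arbitrarily small $\epsilon_g>0$.

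Equilibrium points also solve quasi-variational inequalities. Nesterov and Scrimali [7] proved uniqueness when the projection onto the feasible set varies slowly enough. For a fixed objective and a translated set, Wachsmuth [8] found the sharp bound $2\sqrt{\gamma\beta_x}/(\gamma+\beta_x)$ on the Lipschitz constant of the translation. His result applies here when $\epsilon=0$ and $G$ has full row rank. Our constant then reduces to his, and our counterexample adapts his planar one. For general $G$, the feasible sets are not translates of each other.

We also borrow several classical ideas. These are polyhedral error and proximity bounds [10]–[12], piecewise Lipschitz estimates [15], the closest feasible problem [13], and Moreau envelopes as Lyapunov functions [14]. The key step is to take the envelope of the dual of the *linearized* problem, with a parameter chosen so that nothing is lost in the threshold.

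Section II describes the problem. Section III treats RCM and RDA, Section IV treats convex constraints, and Section V concludes. The theorems are proved in the Appendix.

## II. Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms and $[\cdot]_+$ for the componentwise positive part. The matrix $G_J$ consists of the rows of $G$ indexed by $J$.

### A. Main Definitions

Let $G\in\mathbb R^{m\times n}$ be any nonzero matrix, and consider

$$
\min_x\ \mathbb E_{z\sim\mathcal D(x)}[l(x,z)]\quad\text{s.t.}\quad Gx\le\mathbb E_{w\sim\mathcal D_g(x)}[w].
$$

For a deployed decision $p$, put $f_p(x)=\mathbb E_{z\sim\mathcal D(p)}[l(x,z)]$ and $\xi(p)=\mathbb E_{w\sim\mathcal D_g(p)}[w]$. All expectations are assumed finite.

**Definition 1** (Constrained Equilibrium Point [1]). A point $x_s$ is a constrained equilibrium point if it minimizes $f_{x_s}$ subject to $Gx\le\xi(x_s)$.

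Without full row rank, the system $Gx\le\xi(p)$ may have no solution. The solvable right-hand sides form the closed convex cone $\mathcal C=\operatorname{range}G+\mathbb R^m_+$. Let $\tilde\xi(p)$ be the projection of $\xi(p)$ onto $\mathcal C$, and define

$$
M(p)=\arg\min_x\{f_p(x):Gx\le\tilde\xi(p)\}.
$$

**Definition 2** (Relaxed Equilibrium Point). A point $x_s$ is a relaxed equilibrium point if $M(x_s)=x_s$. Its slack is $s=\tilde\xi(x_s)-Gx_s$, and its violation is $h=\tilde\xi(x_s)-\xi(x_s)$.

The constrained equilibrium points are exactly the relaxed ones with $h=0$. Since $\mathcal C$ is a cone, $-h$ lies in its polar cone and is orthogonal to $\tilde\xi(x_s)$. Therefore

$$
s\ge0,\qquad h\ge0,\qquad G^{\rm T}h=0,\qquad\langle h,s\rangle=0. \tag{2}
$$

Because the constraints are linear, there is a multiplier $\lambda_s\ge0$ with $\nabla f_{x_s}(x_s)+G^{\rm T}\lambda_s=0$ and $\langle\lambda_s,s\rangle=0$.

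### B. Assumptions and Preliminary Results

We keep the first three assumptions of [1].

**Assumption 1.** For each $z$, the function $l(\cdot,z)$ is differentiable and $\gamma$-strongly convex.

**Assumption 2.** The gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.

**Assumption 3.** In the 1-Wasserstein distance, $\mathcal D$ is $\epsilon$-Lipschitz and $\mathcal D_g$ is $\epsilon_g$-Lipschitz.

Throughout, $\epsilon\beta_z<\gamma$. This is needed even for fixed constraints [2, Prop. 3.6]. Define

$$
\bar\beta=\frac{\beta_x+\gamma}{2},\qquad\rho_0=\frac{\beta_x-\gamma}{\beta_x+\gamma},\qquad\rho_1=\frac{\epsilon\beta_z}{\bar\beta},\qquad\rho=\rho_0+\rho_1<1,
$$

$$
c=\sqrt{1-\rho^2}=\frac{2\sqrt{(\gamma-\epsilon\beta_z)(\beta_x+\epsilon\beta_z)}}{\beta_x+\gamma}.
$$

Call $J$ *independent* if the rows of $G_J$ are linearly independent. For nonempty independent $J$, let $\sigma_J=\sqrt{\lambda_{\min}(G_JG_J^{\rm T})}$. Minimizing over such sets, define

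$$
\sigma=\min_J\sigma_J,\qquad\sigma'=\min_{|J|<n}\sigma_J,
$$

with $\sigma'=\infty$ if $n=1$. Then $0<\sigma\le\min\{\sigma',\|G\|\}$. If $G$ has full row rank, then $\sigma^2=\lambda_{\min}(GG^{\rm T})$. If $G$ has a nontrivial kernel, then $\sigma'=\sigma$.

**Lemma 1.** Under Assumptions 1–3, $\xi$ and $\tilde\xi$ are $\epsilon_g$-Lipschitz, and $\|\nabla f_p(x)-\nabla f_{p'}(x)\|\le\epsilon\beta_z\|p-p'\|$. Moreover, $T_p(x)=x-\nabla f_p(x)/\bar\beta$ satisfies

$$
\|T_p(x)-T_{p'}(x')\|\le\rho_0\|x-x'\|+\rho_1\|p-p'\|. \tag{3}
$$

*Proof.* For a unit vector $e$, apply Kantorovich–Rubinstein duality to $\langle e,w\rangle$ and to $\langle e,\nabla_xl(x,z)\rangle$. Since projection onto $\mathcal C$ is nonexpansive, this gives the first two claims. For $\Delta=\nabla f_p(x)-\nabla f_p(x')$, [16, Thm. 2.1.12] gives

$$
(\gamma+\beta_x)\langle\Delta,x-x'\rangle\ge\gamma\beta_x\|x-x'\|^2+\|\Delta\|^2.
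$$

Expanding the square shows that $T_p$ is $\rho_0$-Lipschitz, and (3) follows. ∎

Call $(x,\lambda,b)$ a *complementary triple* if $\lambda\ge0$, $Gx\le b$ and $\langle\lambda,b-Gx\rangle=0$. The next estimate, in the spirit of [10]–[12], replaces the rank assumption.

**Lemma 2.** Any two complementary triples satisfy

$$
\langle G^{\rm T}(\lambda-\lambda'),x-x'\rangle\ge-\frac1\sigma\|G^{\rm T}(\lambda-\lambda')\|\,\|b-b'\|.
$$

*Proof.* Put $d=\lambda-\lambda'$. Complementarity gives $d_i\big(G(x-x')-(b-b')\big)_i\ge0$ for every $i$. Apply Carathéodory's theorem for cones to the vectors $\operatorname{sign}(d_i)G_i^{\rm T}$ with $d_i\neq0$. It yields $\mu$ with independent support and $G^{\rm T}\mu=G^{\rm T}d$, such that each $\mu_i$ is zero or has the sign of $d_i$. Hence

$$
\langle G^{\rm T}d,x-x'\rangle=\langle\mu,G(x-x')\rangle\ge\langle\mu,b-b'\rangle.
$$

Finally, $\|\mu\|\le\|G^{\rm T}d\|/\sigma$. ∎

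## III. Convergence to Equilibrium Points for Arbitrary Constraint Matrices

### A. Repeated Constrained Minimization

**Algorithm 1 (RCM).** Given $x_0$, set $x_{t+1}=M(x_t)$ for $t\ge0$.

This is the update of [1] whenever that update is defined. The following result is proved in Appendix A.

**Theorem 1.** Suppose Assumptions 1–3 hold and

$$
\epsilon_g<\bar\epsilon_g:=\min\{\sigma,c\sigma'\}. \tag{4}
$$

Let $t_*$ be the largest root of $t^2=(\rho_0t+\rho_1)^2+(\epsilon_g/\sigma')^2$. Then $M$ is a contraction with factor $\max\{t_*,\epsilon_g/\sigma\}<1$. Hence there is exactly one relaxed equilibrium point $x_s$, and RCM converges to it linearly. If $Gx\le\xi(x_s)$ is solvable, then $x_s$ is the unique constrained equilibrium point. Otherwise no constrained equilibrium point exists.

For full row rank, every right-hand side is solvable, and (1) reads $\epsilon_g<\sigma(\gamma-\epsilon\beta_z)/\sqrt{\gamma\beta_x}$. Since $\bar\epsilon_g\ge c\sigma$, Theorem 1 enlarges this range by at least the factor

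$$
\frac{2\sqrt{\gamma\beta_x}}{\beta_x+\gamma}\sqrt{\frac{\beta_x+\epsilon\beta_z}{\gamma-\epsilon\beta_z}}\ \ge\ \frac{2\beta_x}{\beta_x+\gamma}\cdot\frac1{\sqrt{1-\epsilon\beta_z/\gamma}}\ \ge\ 1. \tag{5}
$$

The factor is unbounded as $\epsilon\beta_z\to\gamma$. The next theorem, proved in Appendix B, shows that (4) cannot be improved for any matrix.

**Theorem 2.** Fix $G\ne0$ and constants $0<\gamma\le\beta_x$, $\epsilon\beta_z<\gamma$ and $\epsilon_g\ge\bar\epsilon_g$. There are two instances satisfying Assumptions 1–3 with these data, in which the loss is quadratic and every system $Gx\le\xi(p)$ is strictly feasible. The first has infinitely many constrained equilibrium points. On the second, RCM has an orbit of period two.

### B. Repeated Dual Ascent

Dual ascent avoids constrained subproblems and never computes $\tilde\xi$. Let

$$
P(p,\lambda)=\arg\min_x\{f_p(x)+\langle\lambda,Gx\rangle\}.
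$$

**Algorithm 2 (RDA).** Choose $x_0$, $\lambda_1\ge0$, a step size $\eta$, and one of the following variants. For $t\ge1$, compute

- **(A)** $x_t=P(x_{t-1},\lambda_t)$, with $p_t=x_t$ and $y_t=P(x_t,\lambda_t)$;
- **(B)** $x_t=P(x_{t-1},\lambda_t)$, with $p_t=x_{t-1}$ and $y_t=x_t$;
- **(C)** $x_t=x_{t-1}-\big(\nabla f_{x_{t-1}}(x_{t-1})+G^{\rm T}\lambda_t\big)/\bar\beta$, with $p_t=x_{t-1}$ and $y_t=x_t$.

Then set

$$
\lambda_{t+1}=\big[\lambda_t+\eta\big(Gy_t-\xi(p_t)\big)\big]_+.
$$

Variant A is the algorithm of [1], and variant B is the one left open in [1, Remark 3]. Variant C is an Arrow–Hurwicz iteration [18], which solves no subproblem. Our main result covers all three and is proved in Appendix C.

**Theorem 3.** Suppose Assumptions 1–3 hold and

$$
\epsilon_g<c\sigma=\frac{2\sigma\sqrt{(\gamma-\epsilon\beta_z)(\beta_x+\epsilon\beta_z)}}{\beta_x+\gamma}. \tag{6}
$$

Let $x_s$ be the relaxed equilibrium point, with slack $s$, violation $h$ and any multiplier $\lambda_s$. Put $\delta=1-\epsilon_g/(c\sigma)$, take any step size

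$$
0<\eta\le\frac{\delta c^2\bar\beta}{48\|G\|^2},
$$

and define

$$
\kappa=1-\frac{\delta\eta\sigma^2}{2\bar\beta},\qquad R^2=\frac{\|\lambda_1-\lambda_s\|^2}{\eta\bar\beta}+\|p_1-x_s\|^2.
$$

Then each variant of RDA satisfies

$$
\sum_{t\ge1}\|p_t-x_s\|^2\le\frac{4R^2}{\delta c^2},\qquad\|p_t-x_s\|^2\le\frac{2R^2}{c^2}\,\kappa^{\,t-1-t_0}. \tag{7}
$$

Here $t_0=0$ if $G$ has full row rank or $s=0$. Otherwise $t_0=8\|G\|^2R^2/(\delta s_{\min}^2)$, where $s_{\min}$ is the smallest positive entry of $s$.

Moreover, $\lambda_t-t\eta h$ converges at a linear rate. If a constrained equilibrium point exists, it equals $x_s$ and $\lambda_t$ converges to one of its multipliers. If none exists, then $(\lambda_{t+1}-\lambda_t)/\eta\to h\ne0$.

By (5), condition (1) implies (6). The conditions for RDA in [1, Thm. 2] imply (1), as shown there, so Theorem 3 covers every instance of that theorem. The gain can be large. For $\epsilon=0$, those conditions force $\epsilon_g<\gamma\sigma^2/(\beta_x\|G\|)$, which is below $c\sigma$ by a factor of at least $\sqrt{\beta_x/\gamma}\,\|G\|/\sigma$. The lower bound on the step size in [1] is also unnecessary.

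**Remark 1.** If $\sigma'=\sigma$, then (6) is the same as (4). This holds for every matrix with a nontrivial kernel, and also for box constraints with $n\ge2$. By Theorem 2, RDA then converges in the entire parameter region where uniqueness can be guaranteed.

The following example shows what changes when the rows are dependent.

**Example.** Let $n=1$, $l(x,z)=\frac12(x-1)^2$ and $G=(1,1)^{\rm T}$. For $\epsilon_g,\bar x\in(0,1)$, let

$$
\xi(p)=\big(0,\ (2-\epsilon_g)\bar x+\epsilon_gp\big)^{\rm T}.
$$

Then $c=\sigma=1$ and $x_s=0$. The Lagrangian is minimized at $x(\lambda)=1-G^{\rm T}\lambda$, and the map $\lambda\mapsto\xi(x(\lambda))-Gx(\lambda)$ has Jacobian

$$
\begin{pmatrix}1&1\\1-\epsilon_g&1-\epsilon_g\end{pmatrix}.
$$

Its symmetric part has determinant $-\epsilon_g^2/4$, so the map is not monotone.

Now start RDA from $x_0=\bar x$ and $\lambda_1=(0,1-\bar x)^{\rm T}$. Each step adds $\eta\bar x(1,-1)^{\rm T}$ to the multiplier, and $x_t=\bar x$ as long as $(t-1)\eta\bar x\le1-\bar x$. Letting $\bar x\to0$ shows that the delay $t_0$ in (7) cannot be omitted.

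## IV. Extension to Convex Constraints

We now restrict decisions to a closed convex set $\mathcal X$. In Definition 1 and variant B, we replace $Gx$ by $g(x)$, where $g$ is Lipschitz on $\mathcal X$ and has convex components. The following result needs only a bound on the sensitivity of the primal solution. It is proved in Appendix D.

**Theorem 4.** Suppose Assumptions 1–3 hold, and let $x_s$ be a constrained equilibrium point. Define

$$
X(v)=\arg\min\{f_{x_s}(x):x\in\mathcal X,\ g(x)\le\xi(x_s)-v\}.
$$

Suppose that, for some $L>0$, we have $\|X(v)-x_s\|\le L\|v\|$ whenever this problem is feasible. If $\epsilon\beta_z/\gamma+L\epsilon_g<1$, then there is $\eta_0>0$ such that variant B satisfies $\sum_t\|x_t-x_s\|^2<\infty$ for every $\eta\in(0,\eta_0]$ and every initialization.

Thus a condition of the form (1), used in [1] for RCM, also suffices for dual ascent with nonlinear constraints. A finite $L$ exists, for example, if $f_{x_s}$ and $g$ are twice continuously differentiable and $\mathcal X$ is a polytope with a Slater point in its interior [17].

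**Remark 2.** For linear constraints and $\epsilon=0$, the argument of Appendix A, with the right-hand side as the parameter, gives $L=1/\bar\epsilon_g$. In this case variant B converges to the constrained equilibrium point, if there is one, up to the exact threshold (4) for every $G$.

## V. Conclusion

We determined, for each constraint matrix, the exact sensitivity threshold for uniqueness of the equilibrium point and convergence of RCM. We also showed that dual ascent converges linearly without rank or feasibility assumptions, under a condition that is exact whenever $\sigma'=\sigma$. When $\sigma'>\sigma$ and $\epsilon>0$, we do not know whether dual ascent converges in the remaining range $c\sigma\le\epsilon_g<\bar\epsilon_g$.

## Appendix

### A. Proof of Theorem 1

We first show that $M$ is continuous. Let $x=M(p)$ and $x'=M(p')$ have multipliers $\lambda$ and $\lambda'$. Put $r=\|p-p'\|$ and $e=G^{\rm T}(\lambda-\lambda')/\bar\beta$. Stationarity gives $T_p(x)-T_{p'}(x')=x-x'+e$. By Lemmas 1 and 2,

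$$
\begin{aligned}
(\rho_0\|x-x'\|+\rho_1r)^2&\ge\|x-x'\|^2-2\|e\|\epsilon_gr/\sigma+\|e\|^2\\
&\ge\|x-x'\|^2-(\epsilon_gr/\sigma)^2.
\end{aligned}
$$

Hence $(1-\rho_0)\|x-x'\|\le(\rho_1+\epsilon_g/\sigma)r$.

Next, for an independent set $J$, possibly empty, let $M_J(p)$ minimize $f_p$ subject to $G_Jx=\tilde\xi_J(p)$. Now write $x=M_J(p)$ and $x'=M_J(p')$. For nonempty $J$, the component of $x-x'$ in the row space of $G_J$ has norm at most $\epsilon_gr/\sigma_J$. By stationarity, the component in $\ker G_J$ equals that of $T_p(x)-T_{p'}(x')$.

If $|J|=n$, it follows that $\|x-x'\|\le\epsilon_gr/\sigma$. If $|J|<n$, it follows that

$$
\|x-x'\|^2\le(\rho_0\|x-x'\|+\rho_1r)^2+(\epsilon_gr/\sigma')^2,
$$

so $\|x-x'\|\le t_*r$. The convex quadratic $t^2-(\rho_0t+\rho_1)^2-(\epsilon_g/\sigma')^2$ is nonpositive at $0$, and it is positive at $1$ by (4). Thus $0\le t_*<1$. Every $M_J$ is therefore Lipschitz with constant $\kappa_0=\max\{t_*,\epsilon_g/\sigma\}<1$.

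For each $p$ we have $M(p)=M_J(p)$, where $J$ is a maximal independent set of constraints active at $M(p)$. So finitely many closed sets $\{M=M_J\}$ cover $\mathbb R^n$. On a segment $p(t)=p+t(p'-p)$, let $\bar t$ be the largest $t\in[0,1]$ such that $\|M(p(t))-M(p)\|\le\kappa_0tr$.

If $\bar t<1$, one of these closed sets contains $p(t_j)$ for a sequence $t_j\downarrow\bar t$, and hence also contains $p(\bar t)$. The inequality then extends to $t_j$, a contradiction. Thus $M$ is $\kappa_0$-Lipschitz.

Banach's theorem gives the unique fixed point and the linear rate. The last two claims follow because constrained equilibrium points are the relaxed ones with $h=0$. ∎

### B. Proof of Theorem 2

If $\bar\epsilon_g=\sigma$, choose an independent set $J$ with $\sigma_J=\sigma$. Otherwise choose one with $|J|<n$ and $\sigma_J=\sigma'$. Let $e_1$ be a unit vector in the row space of $G_J$ with $\|G_Je_1\|=\sigma_J$.

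In the first case, put $d=e_1$ and $Q=-I$. In the second case, take a unit vector $e_2\in\ker G_J$, put $d=ce_1+\rho e_2$, and let $Q$ be a reflection with $Qd=-e_2$. In both cases $Q$ is symmetric and orthogonal, and

$$
\|d\|=1,\qquad\|G_Jd\|=\bar\epsilon_g,\qquad(I+\rho Q)d\in\operatorname{span}\{e_1\}.
$$

Hence $\bar\beta(I+\rho Q)d=G^{\rm T}\mu$ for some $\mu$ supported on $J$. Let $\mathbf 1_J$ be the indicator vector of $J$. Choose $\bar t>0$ so small that $\bar t\|\mu\|_\infty<1$ and $\bar t\|Gd\|_\infty<1$. Let $\phi(p)$ be the projection of $\langle d,p\rangle$ onto $[-\bar t,\bar t]$.

Define

$$
l(x,z)=\frac{\bar\beta}2x^{\rm T}(I+\rho_0Q)x+\beta_z\langle z,x\rangle-\langle\mathbf 1_J,Gx\rangle.
$$

Let $\mathcal D(p)$ be the point mass at $\epsilon Qp$. Let $\mathcal D_g(p)$ be the point mass at $\xi(p)$, where $\xi_J(p)=\phi(p)G_Jd$ and $\xi_i(p)=1$ for $i\notin J$. The Hessian in $x$ has eigenvalues in $\{\gamma,\beta_x\}$, so Assumptions 1–3 hold.

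The point $\phi(p)d$ satisfies the constraints in $J$ with equality and the others strictly. Since $J$ is independent, a small perturbation makes all of them strict.

For $|t|\le\bar t$,

$$
\nabla f_{td}(td)=t\bar\beta(I+\rho Q)d-G^{\rm T}\mathbf 1_J=-G^{\rm T}(\mathbf 1_J-t\mu).
$$

The vector $\mathbf 1_J-t\mu$ is nonnegative and supported on the active set. Therefore every such $td$ is a constrained equilibrium point.

For the second instance, compose both distribution maps with $p\mapsto-p$. Then $M(td)=-td$ for $|t|\le\bar t$. ∎

### C. Proof of Theorem 3

Since $c\sigma\le\bar\epsilon_g$, Theorem 1 applies. Define

$$
\theta=\frac{\bar\beta}{\sigma^2},\qquad N=\{\nu\ge0:G^{\rm T}\nu=G^{\rm T}\lambda_s\},
$$

$$
W(\lambda)=\frac1{\eta\bar\beta}\min_{\nu\in N}\big\{\|\lambda-\nu\|^2+2\theta\langle s,\nu\rangle\big\}\ge0.
$$

Minimizing $\langle s,\nu\rangle$ over $N$ is the dual of the problem linearized at $x_s$. The function $W$ is a multiple of its Moreau envelope.

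Fix $t$, let $\nu$ attain the minimum in $W(\lambda_t)$, and write

$$
v=\frac{\lambda_t-\nu}\theta,\qquad u=\frac{\|v\|}\sigma,\qquad y=y_t-x_s,\qquad r=\|p_t-x_s\|.
$$

**Step 1: An auxiliary primal point.** We claim that there is $\hat x$ with

$$
G\hat x\le s-v,\qquad\langle\nu,s-v-G\hat x\rangle=0,\qquad\|\hat x\|\le u. \tag{8}
$$

The KKT conditions for $\nu$ say that the first two conditions have a solution. Let $\hat x$ be the solution of least norm. Its own KKT conditions give $\hat x=-G^{\rm T}\mu$, where $\mu$ is supported on the rows tight at $\hat x$, and $\mu_i\ge0$ whenever $\nu_i=0$.

For small $\alpha>0$, both $(\hat x,\nu+\alpha\mu,s-v)$ and $(0,\lambda_s,s)$ are therefore complementary triples. Also $G^{\rm T}(\nu+\alpha\mu-\lambda_s)=-\alpha\hat x$. Lemma 2 gives $-\alpha\|\hat x\|^2\ge-\alpha\|\hat x\|u$, which proves (8).

**Step 2: The dual update.** Put

$$
\begin{aligned}
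\zeta&=v+G\hat x,&\Delta\xi&=\xi(p_t)-\xi(x_s),\\
q&=Gy-\Delta\xi-[\zeta]_+,\qquad&d_t&=\lambda_{t+1}-\lambda_t-\eta h.
\end{aligned}
$$

By (2) and (8), the vector $s-[\zeta]_+$ is nonnegative and vanishes on the supports of $\nu$ and $h$. Since $Gx_s-\xi(x_s)=h-s$, we have

$$
\begin{aligned}
\lambda_{t+1}&=\big[\lambda_t+\eta(Gy-\Delta\xi+h-s)\big]_+,\\
\nu+\eta h&=\big[\nu+\eta([\zeta]_++h-s)\big]_+.
\end{aligned}
$$

The arguments differ by $\theta v+\eta q$, and the projections differ by $\theta v+d_t$. Firm nonexpansiveness of the projection yields

$$
\begin{aligned}
\|\theta v+d_t\|^2&\le\|\theta v+\eta q\|^2-\|\eta q-d_t\|^2\\
&\le\|\theta v\|^2+2\theta\eta\langle v,q\rangle+2\eta^2\|q\|^2-\tfrac12\|d_t\|^2.
\end{aligned}
$$

By (2), $\nu+\eta h\in N$ and $\langle s,\nu+\eta h\rangle=\langle s,\nu\rangle$. Using this point in $W(\lambda_{t+1})$ gives

$$
W(\lambda_{t+1})-W(\lambda_t)\le\frac2{\sigma^2}\langle v,q\rangle+\frac{2\eta}{\bar\beta}\|q\|^2-\frac{\|d_t\|^2}{2\eta\bar\beta}. \tag{9}
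$$

**Step 3: The first-order term.** Let $\tau=y+G^{\rm T}(\lambda_t-\lambda_s)/\bar\beta$. The choice of $\theta$ gives $G^{\rm T}v=\sigma^2(\tau-y)$.

If $\zeta_i<0$, then $\nu_i=0$ by (8), and hence $v_i\ge0$. Thus $\langle v,[\zeta]_+\rangle\ge\langle v,\zeta\rangle$, and

$$
\frac2{\sigma^2}\langle v,q\rangle\le2\langle\tau-y,y-\hat x\rangle+\frac{2\epsilon_g}\sigma ru-2u^2.
$$

By (8),

$$
\begin{aligned}
2\langle\tau-y,y-\hat x\rangle&=\|\tau\|^2-\|y\|^2+\|\hat x\|^2-\|\tau-y+\hat x\|^2\\
&\le\|\tau\|^2-\|y\|^2+u^2.
\end{aligned}
$$

In variants A and B, stationarity gives $\tau=T_{p_t}(y_t)-T_{x_s}(x_s)$. By (3) and Cauchy–Schwarz, $\|\tau\|^2\le\rho(\rho_0\|y\|^2+\rho_1r^2)$. In variant C, $\tau=T_{p_t}(p_t)-T_{x_s}(x_s)$, so $\|\tau\|\le\rho r$.

Set $\omega=1-\rho\rho_0$ in variants A and B, and $\omega=1$ in variant C. In all cases $c^2\le\omega\le1$ and

$$
\|\tau\|^2-\|y\|^2\le\omega(r^2-\|y\|^2)-c^2r^2.
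$$

Finally, $2\epsilon_gru/\sigma=2(1-\delta)cru\le(1-\delta)(c^2r^2+u^2)$. Combining these bounds gives

$$
\frac2{\sigma^2}\langle v,q\rangle\le\omega(r^2-\|y\|^2)-\delta(c^2r^2+u^2). \tag{10}
$$

**Step 4: A Lyapunov inequality.** Put $k=\delta c^2/4$. The step size satisfies $12\eta\|G\|^2\le k\bar\beta$. Since $\epsilon_g\le\sigma\le\|G\|$, we have $\|\zeta\|\le2\|G\|u$ and $\|q\|\le\|G\|(\|y\|+r+2u)$. By Cauchy–Schwarz,

$$
\frac{2\eta}{\bar\beta}\|q\|^2\le k(\|y\|^2+r^2+u^2).
$$

Together with (9), (10) and $k\le\delta/4$, this yields

$$
W(\lambda_{t+1})+(\omega-k)\|y\|^2+\frac{\|d_t\|^2}{2\eta\bar\beta}\le W(\lambda_t)+(\omega-3k)r^2-\frac\delta2u^2. \tag{11}
$$

Let $e=\|p_{t+1}-y_t\|$. In variants B and C, $e=0$. In variant A, $p_{t+1}=P(p_t,\lambda_{t+1})$ and $y_t=P(p_t,\lambda_t)$. Strong convexity and $G^{\rm T}h=0$ then give $e\le\|G\|\|d_t\|/\gamma$. In that variant we also have $\omega\le1-\rho_0^2\le2\gamma/\bar\beta$. So in every case

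$$
\frac{\omega^2}ke^2\le\frac{4\|G\|^2}{k\bar\beta^2}\|d_t\|^2\le\frac{\|d_t\|^2}{2\eta\bar\beta}.
$$

Since $(\omega-2k)(\omega-k)\le\omega^2$, Young's inequality gives

$$
(\omega-2k)(\|y\|+e)^2\le(\omega-k)\|y\|^2+\frac{\omega^2}ke^2.
$$

Define $V_t=W(\lambda_t)+(\omega-2k)\|p_t-x_s\|^2$. As $\|p_{t+1}-x_s\|\le\|y\|+e$, inequality (11) implies

$$
V_{t+1}\le V_t-kr^2-\frac\delta2u^2. \tag{12}
$$

Taking $\nu=\lambda_s$ in $W(\lambda_1)$ shows that $V_1\le R^2$. Summing (12) proves the first bound in (7).

**Step 5: The linear rate.** Suppose first that $\langle s,\nu\rangle=0$. Then $W(\lambda_t)=\theta u^2/\eta$. Since $1-\kappa=\delta\eta/(2\theta)\le k$, inequality (12) gives $V_{t+1}\le\kappa V_t$. This case always occurs if $s=0$. It also always occurs if $G$ has full row rank, since then $N=\{\lambda_s\}$.

Otherwise some index $i$ has $s_i>0$ and $\nu_i>0$. By (8),

$$
s_{\min}\le s_i=\zeta_i\le2\|G\|u.
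$$

Then $V_t$ decreases by at least $\delta s_{\min}^2/(8\|G\|^2)$, which can happen at most $t_0$ times. Hence $V_t\le\kappa^{t-1-t_0}R^2$. Since $\omega-2k\ge c^2/2$, the second bound in (7) follows.

The right-hand side of (11) is at most $V_t$, so $\|d_t\|$ and $\|y_t-x_s\|$ decay geometrically. Therefore $\lambda_t-t\eta h$ converges linearly. If $h=0$, passing to the limit in Algorithm 2 gives the KKT conditions at $x_s$. By Theorem 1, $h\ne0$ exactly when no constrained equilibrium point exists. ∎

### D. Proof of Theorem 4

Choose positive numbers $a\ge\epsilon\beta_z/\gamma$ and $b\ge L\epsilon_g$ with $a+b<1$, and put $\theta=a\gamma L^2/b$. For $\nu\ge0$, define

$$
D(\nu)=f_{x_s}(x_s)-\min_{x\in\mathcal X}\{f_{x_s}(x)+\langle\nu,g(x)-\xi(x_s)\rangle\}.
$$

This function is convex, and it is nonnegative by weak duality. The minimizer $P(x_s,\nu)$ is unique and Lipschitz in $\nu$. Hence $D$ is differentiable on the orthant, with gradient $\xi(x_s)-g(P(x_s,\nu))$. Let

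$$
U(\lambda)=\min_{\nu\ge0}\Big\{D(\nu)+\frac{\|\lambda-\nu\|^2}{2\theta}\Big\}\ge0.
$$

Let $\nu$ attain $U(\lambda_t)$, and put $v=(\lambda_t-\nu)/\theta$ and $\hat x=P(x_s,\nu)$. By optimality of $\nu$, the vector $\hat s=\xi(x_s)-v-g(\hat x)$ is nonnegative and orthogonal to $\nu$. Hence $\hat x=X(v)$ and $\nu=[\nu-\eta\hat s]_+$. Nonexpansiveness of the projection gives

$$
U(\lambda_{t+1})\le U(\lambda_t)+\eta\langle v,q\rangle+\frac{\eta^2}{2\theta}\|q\|^2,
$$

where $q=g(x_t)-g(\hat x)-\xi(x_{t-1})+\xi(x_s)-v$.

Write $e=\|x_t-\hat x\|$, $u=L\|v\|$, $r=\|x_{t-1}-x_s\|$ and $S_t=e^2/a+u^2/b$. By the hypothesis on $X$ and Cauchy–Schwarz,

$$
\|x_t-x_s\|^2\le(e+u)^2\le(a+b)S_t. \tag{13}
$$

Add the strong convexity inequalities at the minimizers $x_t$ and $\hat x$. Since $f_{x_{t-1}}-f_{x_s}$ is $a\gamma r$-Lipschitz by Lemma 1, we obtain

$$
\theta\langle v,g(x_t)-g(\hat x)\rangle\le\gamma(ar-e)e.
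$$

For $t\ge2$, using (13) at times $t-1$ and $t$, it follows that

$$
\langle v,q\rangle\le\frac b{L^2}\big(r(e+u)-S_t\big)\le\frac b{L^2}\Big(\frac{a+b}2(S_{t-1}+S_t)-S_t\Big).
$$

Since $g$ is Lipschitz, $\|q\|^2\le C(S_{t-1}+S_t)$ for a constant $C$ independent of $t$, $\eta$ and the initialization. Fix $\alpha\in(a+b,1)$. For all sufficiently small $\eta$,

$$
U(\lambda_{t+1})\le U(\lambda_t)+\frac{\eta b}{L^2}\Big(\frac\alpha2(S_{t-1}+S_t)-S_t\Big).
$$

Summing and using $U\ge0$ gives $\sum_tS_t<\infty$. The claim follows from (13). ∎
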